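\documentclass[onecolumn,draftclsnofoot,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\h}{^{\dagger}}
\newcommand{\m}[1]{\mathbf{#1}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\K}{\mathbf{K}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bPsi}{\boldsymbol{\Psi}}
\newcommand{\bDel}{\boldsymbol{\Delta}}
\newcommand{\bLam}{\boldsymbol{\Lambda}}

\begin{document}
\title{On the Secrecy Capacity of MIMO Wiretap Channels: Short Proofs of the Convex Reformulation and of Partial Best Response Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

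\begin{abstract}
Mukherjee, Ottersten and Tran gave two globally optimal ways of computing the secrecy capacity of the multiple-input multiple-output (MIMO) wiretap channel under convex transmit covariance constraints. For degraded channels, the problem is a determinant maximization with one linear matrix inequality. For general channels, every limit point of their partial best response algorithm is a saddle point of a minimax problem. This paper gives short, self-contained proofs of both results. The first follows by reading the matrix inequality as a statement about the received covariance of an equivalent channel. The second follows from one descent inequality and one matrix identity, which produce a Gaussian input whose secrecy rate equals the limiting objective. The argument needs no minimax theorem and no convexity in the noise covariance. It covers singular limiting noise covariances without a separate case, and it proves the minimax formula itself as a by-product.

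\textit{Index Terms} - MIMO, wiretap channel, secrecy capacity, convex reformulation, saddle point, Schur complement.
\end{abstract}

\section{Introduction}

Physical layer security protects a message by exploiting the difference between the channel of its intended receiver and that of an eavesdropper. Its basic model is Wyner's wiretap channel (WTC) \cite{Wyner}. The secrecy capacity of the Gaussian MIMO WTC was determined in \cite{KW,OH} through a minimax upper bound, and in \cite{LS} by channel enhancement. It is the maximum of a difference of two log-determinants, which in general is not concave in the transmit covariance.

A closed-form maximizer is known under a matrix power constraint \cite{Bustin}, but other constraints usually call for numerical methods. Barrier methods for the minimax problem were developed in \cite{LC,DLL}, and a double-loop method in \cite{Nguyen}. Mukherjee, Ottersten and Tran \cite{MOT} proved a convex reformulation for degraded channels \cite[Lemma 1]{MOT}, extending one in \cite{Shi}. For general channels they introduced the partial best response algorithm (PBRA), whose limit points they state to be saddle points \cite[Lemma 5]{MOT}. These are the two global optimality results of \cite{MOT}, and they are our subject. The local analysis of the accelerated difference-of-convex algorithm in \cite[Lemma 2]{MOT} is a separate matter and is not treated here.

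The proof of Lemma 5 in the arXiv version of \cite{MOT} ends once the objective is shown to decrease, and the conference version \cite{MOTc} refers back to it. The usual way to finish would be to take limits in the optimality conditions and then invoke convexity in the noise covariance. This fails when the limiting noise covariance is singular, which is unavoidable for some channels (Section~\ref{sec:example}). Singular noise also requires separate appendices in \cite{KW}. Our contributions are as follows.

\begin{itemize}
\item We obtain the convex reformulation by one substitution in the extremal characterization of the Schur complement. The matrix inversion lemma and the successive rewritings of the rate in \cite[Appendix A]{MOT} are not needed.
\item We prove all the assertions of the PBRA convergence result, including the case of singular limits. The idea is to take limits of an $N_t\times N_t$ matrix that stays bounded even when the inverse noise covariance does not. The complete proof is comparable in length to the proof of monotonicity alone in \cite[Appendix E]{MOT}.
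\item The same proof gives the minimax formula and an optimal transmit covariance. Thus the results of \cite{KW,OH} on the minimax problem, on which \cite{MOT} relies, are not used.
\end{itemize}

Several ingredients have earlier sources. The characterization of the Schur complement is classical \cite{Anderson}, as is the concavity that follows from it \cite{CT}. Our descent step is that of \cite{MOT} with the remainder kept, and this remainder is the log-determinant divergence familiar from Bregman methods \cite{BBT}. Our limiting identity is a transmit-side form of the least favorable noise condition of \cite{KW,OH}. The bounded matrix plays the role of the enhanced channel of \cite{LS}, and the input built from it has the projected form used in \cite{Bustin}. What is new, to our knowledge, is the exact identity \eqref{eq:key} along the iterations and the short route from it to the saddle point property.

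\textit{Notation:} Matrices are set in bold. We write $\m A\h$, $|\m A|$ and $\|\m A\|$ for the conjugate transpose, determinant and spectral norm, and $\succeq$ for the positive semidefinite order. Square roots are positive semidefinite, $\ln0=-\infty$, and an empty determinant equals $1$. Sylvester's identity $|\I+\m A\m B|=|\I+\m B\m A|$ is used throughout.

\section{System Model}

Alice, Bob and Eve have $N_t$, $N_r$ and $N_e$ antennas. Bob observes $\m y_b=\bH_b\m x+\m z_b$ and Eve observes $\m y_e=\bH_e\m x+\m z_e$, where each noise vector is standard complex Gaussian. For a transmit covariance $\X\succeq\m0$, let
\[
C_s(\X)=\ln|\I+\bH_b\X\bH_b\h|-\ln|\I+\bH_e\X\bH_e\h|.
\]
As in \cite{MOT}, the secrecy capacity problem is
\begin{equation}
C_s=\max_{\X\in\mathcal X}\ C_s(\X),\label{eq:cap}
\end{equation}
where $\mathcal X$ is a nonempty compact convex set of positive semidefinite matrices. Typically $\mathcal X$ is defined by sum power, per-antenna power and interference power constraints. Each of these has the form $\tr(\m Q\X)\le P$ with $\m Q\succeq\m0$. Such sets are \emph{downward closed}: if $\m0\preceq\X'\preceq\X\in\mathcal X$, then $\X'\in\mathcal X$. We assume this property only in Corollary~\ref{cor:minimax}.

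\section{Convex Reformulations for MIMO Wiretap Channels}

Let $\m S\succ\m0$ be a $2\times2$ block matrix. Block elimination shows that $\diag(\m Y,\m0)\preceq\m S$ if and only if $\m Y\preceq\m S_{11}-\m S_{12}\m S_{22}^{-1}\m S_{21}$, and that this Schur complement has determinant $|\m S|/|\m S_{22}|$. Therefore
\begin{equation}
\phi(\m S)\triangleq\ln\frac{|\m S|}{|\m S_{22}|}
=\max\bigl\{\ln|\m Y|:\ \m Y\succeq\m0,\ \diag(\m Y,\m0)\preceq\m S\bigr\}.\label{eq:schur}
\end{equation}
The function $\phi$ is nondecreasing, since increasing $\m S$ enlarges the feasible set. It is concave, since the constraint is jointly linear in $(\m Y,\m S)$ and $\ln|\m Y|$ is concave.

\subsection{The Degraded Case}

\begin{thm}[{\cite[Lemma 1]{MOT}}]\label{thm:convex}
Suppose that $\bDel=\bH_b\h\bH_b-\bH_e\h\bH_e\succeq\m0$. For each $\X\succeq\m0$, the rate $C_s(\X)$ is the maximum of $\ln|\m Y|$ over all $\m Y\succeq\m0$ satisfying
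\begin{equation}
\begin{bmatrix}
\I+\bDel^{1/2}\X\bDel^{1/2}-\m Y&\bDel^{1/2}\X\bH_e\h\\
\bH_e\X\bDel^{1/2}&\I+\bH_e\X\bH_e\h
\end{bmatrix}\succeq\m0.\label{eq:lmi}
\end{equation}
Hence, for any convex $\mathcal X$, compact or not, \eqref{eq:cap} is equivalent to the convex problem of maximizing $\ln|\m Y|$ subject to \eqref{eq:lmi}, $\m Y\succeq\m0$ and $\X\in\mathcal X$.
\end{thm}
\begin{IEEEproof}
See Appendix~\ref{app:convex}.
\end{IEEEproof}

\subsection{The General Case}

Let $\bH$ be the matrix obtained by stacking $\bH_b$ above $\bH_e$. The possible joint covariances of the two noise vectors form the compact convex set
\[
\mathcal K=\left\{\K=\begin{bmatrix}\I&\bar\K\\ \bar\K\h&\I\end{bmatrix}\succeq\m0:\ \bar\K\in\mathbb C^{N_r\times N_e}\right\}.
\]
The minimax problem is
\begin{equation}
\min_{\K\in\mathcal K}\max_{\X\in\mathcal X}f(\K,\X),\label{eq:minimax}
\end{equation}
where, for $\K\succ\m0$,
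\begin{equation}
f(\K,\X)=\ln\frac{|\I+\K^{-1}\bH\X\bH\h|}{|\I+\bH_e\X\bH_e\h|}
=\phi(\K+\bH\X\bH\h)-\ln|\K|.\label{eq:f}
\end{equation}
By the monotonicity of $\phi$, the function $f$ is nondecreasing in $\X$. In particular $f(\K,\X)\ge f(\K,\m0)=0$.

For singular $\K\in\mathcal K$, formula \eqref{eq:f} has no meaning, and we take the lower limit
\begin{equation}
f(\K,\X)=\liminf_{\K'\to\K,\ \K'\in\mathcal K,\ \K'\succ\m0}f(\K',\X).\label{eq:ext}
\end{equation}
This equals the Gaussian conditional mutual information $I(\m x;\m y_b|\m y_e)$, which is the value used in \cite{KW}.\footnote{This identification is not needed below. To check it, put $\m G=\bH\X^{1/2}$. Diagonalizing $\K$ gives $I(\m x;\m y_b,\m y_e)=u(\K)\triangleq\sup_{\epsilon>0}\ln|\I+\m G\h(\K+\epsilon\I)^{-1}\m G|$. The function $u$ is lower semicontinuous, and $u\bigl((\K+\epsilon\I)/(1+\epsilon)\bigr)\le u(\K)+N_t\ln(1+\epsilon)$. So $u(\K)$ is the lower limit of $u$ along nonsingular elements of $\mathcal K$. Now subtract $I(\m x;\m y_e)$.}

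\section{Partial Best Response Method for Solving \eqref{eq:minimax}}

\subsection{Algorithm Description}

The PBRA \cite[Algorithm 3]{MOT} starts from any $\K_1\in\mathcal K$ with $\K_1\succ\m0$, for instance $\K_1=\I$. For $n=1,2,\ldots$ it computes
\begin{align}
\X_n&\in\arg\max_{\X\in\mathcal X}\ f(\K_n,\X),\label{eq:X}\\
\K_{n+1}&=\arg\min_{\K\in\mathcal K}\ \tr(\bPsi_n\K)-\ln|\K|,
\qquad\bPsi_n=(\K_n+\bH\X_n\bH\h)^{-1}.\label{eq:K}
\end{align}
Any maximizer may be chosen in \eqref{eq:X}.

The objective in \eqref{eq:K} is strictly convex and tends to $+\infty$ as $\K$ approaches a singular matrix. So its minimizer is unique and positive definite, and the iteration is well defined. At the minimizer the derivative with respect to $\bar\K$ vanishes, which says that
\begin{equation}
\bPsi_n=\K_{n+1}^{-1}+\diag(\bLam_b,\bLam_e)\label{eq:stat}
\end{equation}
for some blocks $\bLam_b,\bLam_e$ depending on $n$. The convergence proof uses no other property of the update.

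\subsection{Closed-form Solution to \eqref{eq:K}}

For completeness, we note that \eqref{eq:stat} also gives the explicit update.

\begin{lem}[{\cite[Lemma 4]{MOT}; see also \cite{Nguyen}}]\label{lem:closed}
If $\bPsi_{12}$ is the upper right block of $\bPsi_n$, then
\[
\bar\K_{n+1}=-2\bigl[\I+(\I+4\bPsi_{12}\bPsi_{12}\h)^{1/2}\bigr]^{-1}\bPsi_{12}.
\]
\end{lem}
\begin{IEEEproof}
See Appendix~\ref{app:closed}.
\end{IEEEproof}

\subsection{Convergence Analysis}

\begin{thm}[{\cite[Lemma 5]{MOT}}]\label{thm:main}
Let $(\K_n,\X_n)$ be generated by \eqref{eq:X} and \eqref{eq:K}, and put $v_n=f(\K_n,\X_n)$.
\begin{itemize}
\item The sequence $v_n$ is nonnegative and nonincreasing, and so has a limit $v^*$.
\item The sequence $(\K_n,\X_n)$ has a convergent subsequence.
\item Every limit point $(\K^*,\X^*)$ is a saddle point of \eqref{eq:minimax}. That is,
\begin{equation}
f(\K^*,\X)\le v^*=f(\K^*,\X^*)\le f(\K,\X^*)\quad\text{for all }\K\in\mathcal K,\ \X\in\mathcal X.\label{eq:saddle}
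\end{equation}
\end{itemize}
\end{thm}
\begin{IEEEproof}
See Appendix~\ref{app:main}.
\end{IEEEproof}

The proof constructs a covariance $\X^\circ\preceq\X^*$ whose secrecy rate is $v^*$. This has the following consequence.

\begin{cor}\label{cor:minimax}
If $\mathcal X$ is downward closed, then $v^*=C_s=\min_{\K}\max_{\X}f(\K,\X)$, and $\X^\circ$ solves \eqref{eq:cap}.
\end{cor}
\begin{IEEEproof}
See Appendix~\ref{app:cor}.
\end{IEEEproof}

\begin{rem}
The matrix $\X^*$ itself need not solve \eqref{eq:cap}, and \cite{DLL,MOT} recover a solution by bisection over the transmit power. By Corollary~\ref{cor:minimax}, it suffices to maximize $C_s(\X)$ over $\m0\preceq\X\preceq\X^*$. That is the problem solved in closed form in \cite{Bustin}.
\end{rem}

\section{An Example with a Singular Limit}\label{sec:example}

Take $\bH_b=\I_2$, $\bH_e=[\,0\ \ 1\,]$ and the per-antenna constraints $\X_{1,1},\X_{2,2}\le1$. Then $C_s(\X)\le\ln(1+\X_{1,1})\le\ln2$, with equality at $\X=\I$. Hence $v^*=C_s=\ln2$.

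For nonsingular $\K\in\mathcal K$, block inversion gives
\[
\bH\h\K^{-1}\bH=\I+\frac{(\bH_e\h-\bar\K)(\bH_e\h-\bar\K)\h}{1-\|\bar\K\|^2}.
\]
The last term is positive semidefinite and nonzero, because $\|\bar\K\|<1=\|\bH_e\|$. Thus $f(\K,\I)>\ln(4/2)=v^*$. By \eqref{eq:saddle}, every limit point of the PBRA has a singular $\K^*$. The singular case of Theorem~\ref{thm:main} therefore cannot be omitted, even with two transmit antennas.

\section{Conclusion}

We have given short proofs of the convex reformulation and of the PBRA convergence theorem of \cite{MOT}. The Schur complement supplies the reformulation and the descent of the algorithm. A single matrix identity then turns the vanishing decrease of the objective into a transmit covariance whose secrecy rate equals the limiting value. The saddle point property and the minimax formula follow, whether or not the limiting noise covariance is singular.

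\appendices

\section{Proof of Theorem~\ref{thm:convex}}\label{app:convex}

Stack $\bDel^{1/2}$ above $\bH_e$ to form $\m F$, and put $\m S=\I+\m F\X\m F\h$. Then \eqref{eq:lmi} reads $\diag(\m Y,\m0)\preceq\m S$, so by \eqref{eq:schur} the maximum of $\ln|\m Y|$ is $\phi(\m S)$. Since $\m F\h\m F=\bH_b\h\bH_b$, we have $|\m S|=|\I+\bH_b\X\bH_b\h|$. Also $\m S_{22}=\I+\bH_e\X\bH_e\h$. Hence $\phi(\m S)=C_s(\X)$.\hfill$\blacksquare$

\section{Proof of Lemma~\ref{lem:closed}}\label{app:closed}

Put $\m E=\I-\bar\K_{n+1}\bar\K_{n+1}\h$, so that $\m0\prec\m E\preceq\I$. The upper right block of \eqref{eq:stat} is $\bPsi_{12}=-\m E^{-1}\bar\K_{n+1}$. Hence
\[
\I+4\bPsi_{12}\bPsi_{12}\h=\I+4\m E^{-1}(\I-\m E)\m E^{-1}=(2\m E^{-1}-\I)^2.
\]
Take square roots, solve for $\m E$, and substitute into $\bar\K_{n+1}=-\m E\bPsi_{12}$.\hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

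\emph{Step 1: Descent.} The function $g(\K,\X)=\phi(\K+\bH\X\bH\h)=f(\K,\X)+\ln|\K|$ is jointly concave, so it lies below its tangent plane at $(\K_n,\X_n)$. Its derivative in the direction $\X_{n+1}-\X_n$ is nonpositive, because $\X_n$ maximizes $g(\K_n,\cdot)$ over the convex set $\mathcal X$. Therefore
\[
g(\K_{n+1},\X_{n+1})-g(\K_n,\X_n)\le\tr\bigl(\bPsi_n(\K_{n+1}-\K_n)\bigr)=\tr\bigl(\K_{n+1}^{-1}(\K_{n+1}-\K_n)\bigr).
\]
The equality follows from \eqref{eq:stat}, since the diagonal blocks of $\K_{n+1}-\K_n$ vanish. Let $\m R_n=\K_n^{1/2}\K_{n+1}^{-1}\K_n^{1/2}$, with eigenvalues $\lambda_j>0$. The inequality becomes
\[
v_n-v_{n+1}\ge\tr(\m R_n-\I)-\ln|\m R_n|=\sum\nolimits_j(\lambda_j-1-\ln\lambda_j)\ge0.
\]
As $f\ge0$, this proves the first assertion. It also shows that the sum tends to zero, so $\m R_n\to\I$. The second assertion holds because $\mathcal K\times\mathcal X$ is compact.

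\emph{Step 2: A matrix identity.} For any nonsingular $\K\in\mathcal K$ and any $\X\succeq\m0$, put
\[
\W=\K^{-1/2}\bH\X^{1/2},\qquad\M=\I+\W\h\W,\qquad
\M_i=\I+\X^{1/2}\bH_i\h\bH_i\X^{1/2}\quad(i=b,e).
\]
Then $f(\K,\X)=\ln(|\M|/|\M_e|)$ and $C_s(\X)=\ln(|\M_b|/|\M_e|)$.

Split $\K^{1/2}=[\,\m U_b\ \ \m U_e\,]$ into blocks of $N_r$ and $N_e$ columns. The diagonal blocks of $\K$ give $\m U_i\h\m U_i=\I$. So $\m P_i=\I-\m U_i\m U_i\h$ is an orthogonal projector with $\m P_i\m U_i=\m0$. From $\bH\X^{1/2}=\K^{1/2}\W$ we get $\bH_i\X^{1/2}=\m U_i\h\W$, and hence
\begin{equation}
\M-\M_i=\W\h\m P_i\W\succeq\m0.\label{eq:order}
\end{equation}
In particular,
\begin{equation}
f(\K,\X)\ge C_s(\X).\label{eq:upper}
\end{equation}
Now take $(\K,\X)=(\K_n,\X_n)$. By \eqref{eq:stat},
\begin{align*}
\W\M^{-1}\W\h&=\I-(\I+\W\W\h)^{-1}=\I-\K_n^{1/2}\bPsi_n\K_n^{1/2}\\
&=\I-\m R_n-\m U_b\bLam_b\m U_b\h-\m U_e\bLam_e\m U_e\h.
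\end{align*}
Multiply by $\W\h\m P_b$ on the left and by $\m P_e\W$ on the right. The last two terms disappear, and \eqref{eq:order} gives
\begin{equation}
\boxed{(\M-\M_b)\,\M^{-1}(\M-\M_e)=\W\h\m P_b(\I-\m R_n)\m P_e\W.}\label{eq:key}
\end{equation}

\emph{Step 3: The limit is a secrecy rate.} Since $\M\succeq\I$, we have
\[
\|\W\|^2\le\|\M\|\le|\M|=e^{v_n}|\M_e|.
\]
This is bounded in $n$, because $v_n\le v_1$ and $\mathcal X$ is compact. So the right side of \eqref{eq:key} tends to zero.

Take a subsequence converging to $(\K^*,\X^*)$, and refine it so that $\M$ converges too. From now on $\M,\M_b,\M_e$ denote the limits. They are all $\succeq\I$, the last two are the matrices associated with $\X^*$, and
\[
v^*=\ln(|\M|/|\M_e|),\qquad(\M-\M_b)(\I-\M^{-1}\M_e)=\m0.
\]
Let the columns of $\bL$ be an orthonormal basis, possibly empty, of the kernel of $\M-\M_b$. Then $\M\bL=\M_b\bL$, and $\I-\M^{-1}\M_e=\bL\m Z$ for some matrix $\m Z$. Thus
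\[
\M_e=\M(\I-\bL\m Z),\qquad\bL\h\M_e\bL=(\bL\h\M_b\bL)(\I-\m Z\bL).
\]
Taking determinants and using $|\I-\bL\m Z|=|\I-\m Z\bL|$, we obtain
\begin{equation}
v^*=\ln\frac{|\bL\h\M_b\bL|}{|\bL\h\M_e\bL|}=C_s(\X^\circ),
\qquad\X^\circ\triangleq(\X^*)^{1/2}\bL\bL\h(\X^*)^{1/2}\preceq\X^*.\label{eq:rate}
\end{equation}
Here $|\bL\h\M_i\bL|=|\I+\bH_i\X^\circ\bH_i\h|$ by Sylvester's identity.

\emph{Step 4: The saddle inequalities.} For nonsingular $\K\in\mathcal K$, monotonicity in $\X$ together with \eqref{eq:upper} and \eqref{eq:rate} gives
\[
f(\K,\X^*)\ge f(\K,\X^\circ)\ge C_s(\X^\circ)=v^*.
\]
By \eqref{eq:ext}, the bound $f(\K,\X^*)\ge v^*$ extends to all $\K\in\mathcal K$. For $\X\in\mathcal X$ we have $f(\K_n,\X)\le v_n$ by \eqref{eq:X}. Taking the lower limit along the subsequence gives $f(\K^*,\X)\le v^*$. Setting $\K=\K^*$ and $\X=\X^*$ in these two bounds gives $f(\K^*,\X^*)=v^*$, which proves \eqref{eq:saddle}.\hfill$\blacksquare$

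\section{Proof of Corollary~\ref{cor:minimax}}\label{app:cor}

For $\X\in\mathcal X$, \eqref{eq:upper} and \eqref{eq:X} give $C_s(\X)\le f(\K_n,\X)\le v_n$, so $C_s\le v^*$. Since $\mathcal X$ is downward closed, $\X^\circ\in\mathcal X$, and it attains $v^*$ by \eqref{eq:rate}. By \eqref{eq:saddle}, $v^*$ is also the value of \eqref{eq:minimax}.\hfill$\blacksquare$

\end{document}
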